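# THE COMPLEMENTARITY MARGIN OF TRULY GLOBALLY CONVERGENT METHODS FOR MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for monotone mixed complementarity problems is truly globally convergent if its whole sequence of iterates converges to a solution with no regularity assumption. We ask how far from degeneracy such a method can keep its limit. The margin of a solution is the largest $c\le 1$ such that each distance to a bound, and each $|F_i|$, is at least $c$ times its value at every other solution. On the cube $[0,1]^n$, cluster points of the central path have margin at least $1/(2n)$. We prove that, for $n\ge2$, the best margin that a truly globally convergent method can guarantee on the cube is exactly $2^{1-n}$ if $F$ is evaluated to any requested positive tolerance. It lies between $2^{1-n}$ and $2^{2-n}$ if exact values and derivatives are available. The upper bounds hold even for randomized methods and $C^\infty$ mappings. The value $2^{1-n}$ is attained by a feasible cutting plane method, which on any box converges to a maximally complementary solution of every solvable continuous monotone problem. For $n\geq3$, no deterministic Fejér monotone method based on such evaluations guarantees a positive margin.

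*Mathematics subject classification:* 90C33, 65K15, 90C60.

*Key words:* Mixed complementarity problems, Global convergence, Strict complementarity, Central path, Oracle lower bounds.

## 1. Introduction

Let $C=[l,u]\subseteq\mathbb R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$, and let $F:C\to\mathbb R^n$ be continuous and monotone. The mixed complementarity problem (MCP) asks for $x\in C$ such that

$$F(x)^\top(y-x)\ge0,\quad\forall y\in C. \tag{1}$$

Equivalently, $F_i(x)>0$ forces $x_i=l_i$, and $F_i(x)<0$ forces $x_i=u_i$. We assume throughout that $n\ge2$ and that the solution set $S$ is nonempty.

The Newton-type methods of Solodov and Svaiter [13] and of Han [7] are *truly globally convergent*: the whole sequence of iterates converges to a point of $S$, however irregular the problem is. Han's method also stays feasible and solves only linear systems. In return, its local analysis needs a *strictly complementary* limit, that is, one where $F_i\neq0$ whenever $x_i$ is at a bound. The active set estimate and the sign test of [7] are justified once the error is small compared with the nonzero values, at the limit, of the functions

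$$x_i-l_i\ \ (l_i\text{ finite}),\qquad u_i-x_i\ \ (u_i\text{ finite}),\qquad |F_i(x)|.$$

We call these functions the *slacks*. The local theorem of [7] concerns a unique solution, but a strictly complementary limit is also assumed in analyses that allow many solutions [14]. The assumption then depends on which solution the method selects. It is therefore natural to ask how large a truly globally convergent method can keep the slacks of its limit.

A solution is *maximally complementary* if every slack that is positive somewhere on $S$ is positive there. Such a solution is strictly complementary whenever some solution is. To quantify this property, we define the *margin* of $x\in S$ as the largest $c\in[0,1]$ such that

$$\phi(x)\ge c\,\phi(y)\quad\text{for all slacks }\phi\text{ and all }y\in S.$$

The closest earlier work concerns path-following methods. Güler and Ye [6] proved that cluster points of a broad class of interior point methods are maximally complementary. On $[0,1]^n$, their argument gives cluster points of the central path a margin of at least $1/(2n)$. Maximally complementary solutions are also found by the homogeneous method [1] and by smoothing [8]. Convergence of the path itself is more delicate. It holds for analytic convex programs [11], but central paths can oscillate with infinite variation for $C^\infty$ data [5], and can fail to converge for general Legendre barriers [3]. These examples concern particular paths. They leave open whether another algorithm could combine convergence of the whole sequence with a margin of order $1/n$.

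In this paper we show that no algorithm based on evaluations of $F$ can do so, and we determine what is possible. Our results are as follows.

a). A feasible method converges to a maximally complementary solution of every solvable continuous monotone MCP. On a bounded box its limit has margin at least $2^{1-n}$. On an unbounded box the same estimate holds against all solutions in any prescribed bounded region.

b). Suppose that $F$ can be evaluated to any requested positive tolerance. Then no truly globally convergent method, even a randomized one, guarantees a margin above $2^{1-n}$ for all $C^\infty$ monotone problems on $[0,1]^n$. With exact values and derivatives, the bound is $2^{2-n}$.

c). Consequently, no such method can keep its iterates in the wide neighborhood of the central path with parameter $\gamma>n2^{3-n}$ on all these problems.

d). For $n\ge3$, every such method that is deterministic and Fejér monotone, as is the method of [7], converges to a degenerate solution of some $C^\infty$ problem that has strictly complementary solutions.

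To our knowledge, the margin that is compatible with convergence of the whole sequence has not been studied before. The method in a) combines Kelley's cutting plane scheme [9] with the separating hyperplanes of [7, 13]. It needs a stable way of choosing a central point of a convex set; for related constructions, aimed at Lipschitz continuity, see [4, Section 7]. The proof of b) uses a resisting oracle in the sense of [12] and the locking argument of Blum and Blum [2].

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $[\cdot]^+$ is the projection onto $C$, $\mathbf 1$ is the vector of ones, and $\mathbf 1_i$ is the $i$th unit vector. We put $S_R=\{y\in S:\|y\|_\infty\le R\}$. Convergence of compact sets refers to the Hausdorff metric.

## 2. Preliminaries

This section collects the facts about $S$ and about convex sets that are needed later. By Minty's characterization [10], a point $y\in C$ lies in $S$ if and only if

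$$F(z)^\top(y-z)\le0,\quad\forall z\in C. \tag{2}$$

Hence $S$ is closed and convex. The residual $e(y)=y-[y-F(y)]^+$ vanishes exactly on $S$, and the projection inequality gives

$$F(y)^\top e(y)\ge\|e(y)\|^2,\quad\forall y\in C. \tag{3}$$

Our first lemma is immediate from (3) and the continuity of $F$.

**Lemma 2.1.** *If $y\in C\setminus S$, there is an integer $\nu\ge0$ such that the point $z=y-2^{-\nu}e(y)\in C$ satisfies $F(z)^\top(y-z)>0$.*

**Lemma 2.2.** *If $F_i$ does not vanish identically on $S$, then $x_i$ is constant on $S$. Moreover, every slack is concave on $S$.*

*Proof.* For $x,y\in S$, (1) and (2) give

$$F(y)^\top(x-y)=0. \tag{4}$$

Each term $F_i(y)(x_i-y_i)$ is nonnegative, so each is zero. This proves the first assertion.

For the second, only $|F_i|$ needs attention. Suppose that $F_i$ is positive somewhere on $S$; the negative case is symmetric. Then $x_i=l_i$ and $F_i\ge0$ on $S$. Let $x=\lambda_1y^1+\lambda_2y^2$ be a convex combination of solutions, and let $z=x+t\mathbf 1_i\in C$ with $t>0$. By monotonicity and (4),

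$$F(z)^\top(z-y^j)\ge F(y^j)^\top(z-y^j)=tF_i(y^j),\quad j=1,2.$$

Averaging gives $F_i(z)\ge\lambda_1F_i(y^1)+\lambda_2F_i(y^2)$. Now let $t\to0$. ∎

For a nonempty compact convex set $Q$, let $[a,b]$ be the range of $x_i$ on $Q$. We define the *width* and the *middle slice* of $Q$ by

$$w_i(Q)=b-a,\qquad M_i(Q)=\{x\in Q: x_i=(a+b)/2\}.$$

**Lemma 2.3.** *If compact convex sets $Q_k$ converge to $Q$ and $w_i(Q)>0$, then $M_i(Q_k)\to M_i(Q)$.*

*Proof.* The midpoints $c_k$ of the ranges of $x_i$ on $Q_k$ converge to the midpoint for $Q$. So cluster points of points in $M_i(Q_k)$ lie in $M_i(Q)$. Conversely, let $y\in M_i(Q)$ and choose $y^k\in Q_k$ with $y^k\to y$. Move $y^k$ towards a point of $Q_k$ where $x_i$ is extreme on the other side of $c_k$. The slice $M_i(Q_k)$ is reached after a fraction at most $2|y_i^k-c_k|/w_i(Q_k)$ of the way, and this fraction tends to zero. ∎

The last lemma is the estimate of Güler and Ye [6], written for $C=[0,1]^n$. For $\gamma\in(0,1]$, the *wide neighborhood* $\mathcal N(\gamma)$ consists of the $x\in(0,1)^n$ for which there are vectors $a,b>0$ with

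$$F(x)=a-b,\qquad a_ix_i\ge\gamma\mu,\qquad b_i(1-x_i)\ge\gamma\mu\quad(i=1,\dots,n),$$

where $2n\mu=a^\top x+b^\top(\mathbf 1-x)$. The central path is $\mathcal N(1)$.

**Lemma 2.4.** *Let $C=[0,1]^n$ and $\kappa=\gamma/(2n)$. Then $x\ge\kappa y$ for all $x\in\mathcal N(\gamma)$ and $y\in S$. Every cluster point of a sequence in $\mathcal N(\gamma)$ with $\mu\to0$ is a solution with margin at least $\kappa$.*

*Proof.* Let $a^*$ and $b^*$ be the positive and negative parts of $F(y)$. The inequality $(F(x)-F(y))^\top(x-y)\ge0$ reads

$$a^\top y+b^\top(\mathbf 1-y)+a^{*\top}x+b^{*\top}(\mathbf 1-x)\le2n\mu .$$

All terms are nonnegative, so $x\ge\kappa y$, $\mathbf 1-x\ge\kappa(\mathbf 1-y)$, $a\ge\kappa a^*$ and $b\ge\kappa b^*$. Now let $x\to\bar x$ and $\mu\to0$. Since $\min\{a_i,b_i\}\le2n\mu$, the vectors $a$ and $b$ tend to the positive and negative parts of $F(\bar x)$. The second assertion follows by taking limits. ∎

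## 3. The Algorithm

The method maintains a polytope that contains all solutions of moderate size. It bisects this polytope along $n-1$ coordinates in turn, and then tries to cut off the points that determined the bisections.

Function values are stored in a list $\mathcal L$ of triples $(z,g,\varepsilon)$ with $z\in C$ and $\|g-F(z)\|\le\varepsilon$. For $R\geq1$ put

$$P(\mathcal L,R)=\{y\in C:\ \|y\|_\infty\le R,\ \ g^\top(y-z)\le\varepsilon(\sqrt nR+\|z\|)\ \ \forall(z,g,\varepsilon)\in\mathcal L\}.$$

It follows from (2) that

$$S_R\subseteq P(\mathcal L,R). \tag{5}$$

**Algorithm 3.1.** *(A bisecting cutting plane method.)*

**Step 0** *(Initialization)*
Choose $R\ge1$, with $C\subseteq[-R,R]^n$ if $C$ is bounded. Choose tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Set $\mathcal L:=\emptyset$, $i_j:=j$ for $j=1,\dots,n$, and $k:=1$.

**Step 1** *(Search region)*
Increase $R$ by one as long as $P(\mathcal L,R)$ has no point $y$ with $\|y\|_\infty\le R-1$. Declare one such $y$ a *test point*, and set $P_k^0:=P(\mathcal L,R)$.

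**Step 2** *(Successive bisection)*
For $j=1,\dots,n$, do the following.

- Minimize and maximize each coordinate over $P_k^{j-1}$, and declare the optimizers found test points.
- If $w_{i_j}(P_k^{j-1})<\frac12\max_iw_i(P_k^{j-1})$, replace $i_j$ by an index of largest width.
- If $j<n$, set $P_k^j:=M_{i_j}(P_k^{j-1})$.

**Step 3** *(New iterate)*
The set $P_k^{n-1}$ is a point or a segment parallel to the axis $i=i_n$. If $l_i$ and $u_i$ are finite, let $x^k$ be the point of this set whose $i$th coordinate is nearest to $(l_i+u_i)/2$. Otherwise, let $x^k$ be the upper endpoint if $l_i$ is finite, and the lower endpoint if not.

**Step 4** *(Cuts)*
For each test point $y$ of this iteration, compute $\tilde g$ with $\|\tilde g-F(y)\|\le\varepsilon_k$. Evaluate $F$ with tolerance $\varepsilon_k$ at the points

$$z=y-2^{-\nu}(y-[y-\tilde g]^+),\quad\nu=0,\dots,k,$$

and add the resulting triples to $\mathcal L$. Set $k:=k+1$ and go to Step 1.

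We add a few comments. Unless $P_k^{j-1}$ is a point, Step 2 fixes a coordinate of positive width, and hence one that was not fixed before. This justifies the description of $P_k^{n-1}$ in Step 3. The factor $\frac12$ in Step 2 keeps the order of bisection from changing forever. The last coordinate is not simply bisected, which saves a factor of two in the margin.

All iterates and all evaluation points are feasible. The subproblems are linear programs with a growing number of constraints, so an iteration costs much more than one of [7]. The purpose of the method is to attain the best possible margin.

## 4. Global Convergence

In this section $F$ is only continuous and monotone, and $S\ne\emptyset$. We first show that the test points approach $S$, and then that the slices converge.

**Lemma 4.1.** *Algorithm 3.1 is well defined, and $R$ is eventually equal to a constant $R_*$. The sets $P_k^0$ converge to a compact convex set $P^0$ with $S\cap P^0=S_{R_*}$. If $y^k$ is a test point of iteration $k$ for each $k$, then every cluster point of $\{y^k\}$ lies in $S$. In particular, $S_{R_*-1}\ne\emptyset$.*

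*Proof.* Fix $\hat y\in S$. By (5), $R$ is not increased once $R\ge\|\hat y\|_\infty+1$. So Step 1 is finite and $R$ becomes constant. From then on the sets $P_k^0$ decrease, and they converge to their intersection $P^0$. By (5), $S\cap P^0=S_{R_*}$.

Let $y^k\to y$ along a subsequence. Then $y\in P^0$. Suppose that $y\notin S$, and take $\nu$ and $z$ from Lemma 2.1. For $k\ge\nu$, Step 4 produces from $y^k$ and $\nu$ a triple $(z^k,g^k,\varepsilon_k)$. Along the subsequence, $z^k\to z$ and $g^k\to F(z)$. Since $y\in P_{k+1}^0$ for large $k$,

$$(g^k)^\top(y-z^k)\le\varepsilon_k(\sqrt nR_*+\|z^k\|).$$

In the limit $F(z)^\top(y-z)\le0$, a contradiction. Applying this result to the test points of Step 1 gives the last assertion. ∎

**Lemma 4.2.** *There are compact convex sets $P^0\supseteq\dots\supseteq P^{n-1}$ with $P_k^j\to P^j$. If $1\le j\le n$ and $P^{j-1}$ is not a point, then $i_j$ is eventually constant, $w_{i_j}(P^{j-1})>0$, and, for $j<n$, $P^j=M_{i_j}(P^{j-1})$.*

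*Proof.* Suppose that $P_k^{j-1}\to P^{j-1}$. If $P^{j-1}$ is a point, all further slices converge to that point.

Otherwise let $W=\max_iw_i(P^{j-1})>0$. For large $k$, every width of $P_k^{j-1}$ is within $W/10$ of its limit. Suppose that $i_j$ is replaced at such an iteration. The new index has width at least $0.9W$, so its limiting width is at least $0.8W$, and all its later widths are at least $0.7W$. No later width exceeds $1.1W$, so this index is never replaced.

Thus $i_j$ is eventually constant, and Step 2 gives $w_{i_j}(P^{j-1})\ge W/2$. Lemma 2.3 completes the induction. ∎

We can now prove the first main result.

**Theorem 4.3.** *Let $n\ge2$, let $F$ be continuous and monotone on $C$, and let $S$ be nonempty, of dimension $d$. Then the sequence $\{x^k\}$ of Algorithm 3.1 converges to a maximally complementary solution $x^*$, and every slack $\phi$ satisfies*

$$\phi(x^*)\ge2^{-\min\{d,\,n-1\}}\phi(y),\quad\forall y\in S_{R_*}. \tag{6}$$

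*In particular, if $C$ is bounded, then the margin of $x^*$ is at least $2^{1-n}$.*

*Proof.* Put $S^j=S\cap P^j$. Taking cluster points of the optimizers in Step 2, we obtain from Lemmas 4.1 and 4.2 that

$$\text{each coordinate attains its minimum and maximum over }P^j\text{ in }S^j \tag{7}$$

for $j=0,\dots,n-1$. Let $q$ be the first $j$ for which $P^j$ is a point, and let $q=n-1$ if there is none.

Let $1\le j\le q$, and let $i$ be the final value of $i_j$. Let $[a,b]$ be the range of $x_i$ on $P^{j-1}$, so that $a<b$, and put $c=(a+b)/2$. Take $y\in S^{j-1}$, say with $y_i\le c$; the other case is symmetric. By (7) there is $y'\in S^{j-1}$ with $y_i'=b$. Then

$$\lambda y+(1-\lambda)y'\in S^j\quad\text{for}\quad\lambda=\frac{b-c}{b-y_i}\in\left[\tfrac12,1\right].$$

Since $\phi$ is nonnegative and concave on $S$, its value at this point is at least $\phi(y)/2$. Therefore

$$\max_{S^q}\phi\ge2^{-q}\max_{S_{R_*}}\phi. \tag{8}$$

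Also, $x_i$ is constant on $S^j$ but not on $S^{j-1}$. Hence $\dim S^j<\dim S^{j-1}$, and $q\le\min\{d,n-1\}$.

If $P^q$ is a point $x^*$, then $x^*\in S$ by (7), and $x^k\to x^*$ because $x^k\in P_k^q$. In this case (6) follows from (8).

Otherwise $q=n-1$, and $P^{n-1}$ is a nontrivial segment parallel to the axis $i=i_n$. By (7) it equals $S^{n-1}$. The rule in Step 3 is continuous in the endpoints, so $x^k$ converges to the point $x^*$ that this rule selects in $S^{n-1}$. The final indices $i_1,\dots,i_n$ are distinct, and by (7) none of these coordinates is constant on $S$. Lemma 2.2 thus gives $F=0$ on $S$.

The slacks of the coordinates other than $i$ are constant on the segment, so (8) gives (6) for them. The same holds for a slack of coordinate $i$ that $x^*$ maximizes over the segment. If $x^*$ does not maximize such a slack $\phi$, then Step 3 shows that both bounds are finite and

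$$\phi(x^*)\ge\tfrac12(u_i-l_i)\ge2^{1-n}\phi(y),\quad\forall y\in C.$$

This proves (6) in all cases.

Finally, suppose that $\phi(y)>0$ for some $y\in S$. Take $\hat y\in S_{R_*-1}$. For small $t>0$ the point $\hat y+t(y-\hat y)$ lies in $S_{R_*}$, and $\phi$ is positive there by concavity. By (6), $\phi(x^*)>0$. ∎

## 5. Local Convergence

A simple switch preserves the fast convergence of a Newton-type method on regular problems. Let $\{\xi^k\}\subseteq C$ be produced by any method run alongside Algorithm 3.1, and set

$$\hat x^k=\begin{cases}\xi^k,&\text{if }\|\xi^k-x^k\|\le1/\log(k+1),\\ x^k,&\text{otherwise.}\end{cases}$$

The sequence $\{\hat x^k\}$ is feasible and always has the limit $x^*$ of Theorem 4.3.

**Theorem 5.1.** *Let $\varepsilon_k=0$ for all $k$. Suppose that $F$ is continuously differentiable near a solution $\bar x$ and that $\nabla F(\bar x)$ is positive definite. If $\xi^k\to\bar x$ Q-superlinearly, then $\hat x^k=\xi^k$ for all large $k$.*

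*Proof.* Near $\bar x$ there is an error bound $\|e(y)\|\ge\theta\|y-\bar x\|$ with $\theta>0$ [7, Lemma 2.2]. Since $S$ is convex, $S=\{\bar x\}$. The number $r_k=\max_{y\in P_k^0}\|y-\bar x\|_\infty$ is attained at a test point $y^k$. By Lemma 4.1 it eventually decreases to zero.

Let $L$ bound both $\|F\|$ and the Lipschitz constant of $F$ near $\bar x$, and fix $\nu\geq0$ with $2^{-\nu}L\le\frac12$. For $j$ beyond some $k_0$, Step 4 makes a cut at $z=y^j-2^{-\nu}e(y^j)$, and (3) gives

$$F(z)^\top(y^j-z)\ge2^{-\nu-1}\|e(y^j)\|^2\ge2^{-\nu-1}\theta^2r_j^2 .$$

Every later test point $y$ satisfies $F(z)^\top(y-z)\le0$. Hence $\|y-y^j\|\ge cr_j^2$, where $c=2^{-\nu-1}\theta^2/L$.

The points $y^{k_0},\dots,y^k$ are therefore $cr_k^2$-separated in a bounded set. Comparing volumes gives $r_k=O(k^{-1/(2n)})$. Thus $\|\xi^k-x^k\|=O(k^{-1/(2n)})$, and the assertion follows. ∎

In particular, the superlinear rate of [7, Theorem 5.4] is retained under the hypotheses of that theorem.

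## 6. Optimality of the Margin

From now on $C=[0,1]^n$. In its $k$th step, a *method* picks a query point $z^k\in C$, receives an answer from an oracle, and outputs an iterate $x^k\in C$. Its choices are arbitrary measurable functions of the answers received and of a random seed. Iterates may be repeated, so any finite number of evaluations per iteration is allowed. We consider two kinds of oracle.

- An *inexact oracle* also receives a tolerance $\varepsilon_k>0$, chosen by the method. It returns a vector within $\varepsilon_k$ of $F(z^k)$.
- The *exact oracle* returns $F(z^k)$ and all derivatives of $F$ at $z^k$.

Here we call a method truly globally convergent if, for every $C^\infty$ monotone $F$ and every oracle of the given kind, its iterates converge almost surely to a solution $x^*$. We put

$$m=n\ \text{ for inexact oracles},\qquad m=n-1\ \text{ for the exact oracle}.$$

Let $D=[0,1]^m$, and let $\pi:C\to D$ keep the first $m$ coordinates.

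A *chain* is a finite or infinite sequence $K_1\supseteq K_2\supseteq\cdots$ of nonempty compact convex subsets of $D$. A *selector* assigns a point $s_k=s(K_1,\dots,K_k)\in D$ to each finite chain, in such a way that along every infinite chain $s_k$ converges to a point $s_\infty\in K_\infty:=\bigcap_kK_k$. We first show that every method yields a selector.

**Lemma 6.1.** *Let a truly globally convergent method and $\eta\in(0,1)$ be given. There is a selector $s$ such that every infinite chain has an associated $C^\infty$ monotone mapping $F$ and oracle with the following properties.*

*a). $F=0$ on $S$. In the inexact case $S=K_\infty$, and in the exact case $S=K_\infty\times\{t^*\}$ with $0<t^*<1$.*

*b). $s_\infty=\mathbb E[\pi x^*\mid G]$ for an event $G$ of probability at least $1-\eta$.*

*c). Suppose that the method is deterministic and Fejér monotone, that is, it always satisfies $\|x^{k+1}-y\|\le\|x^k-y\|$ for all $k$ and all $y\in S$. Then*

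$$\|s_\infty-y\|\le\|s_k-y\|+\zeta_k,\quad\forall y\in K_\infty, \tag{9}$$

*where $\zeta_k\geq0$ depends only on $K_1,\dots,K_k$ and tends to zero.*

*Proof.* Every compact convex set $K\ne\emptyset$ is the zero set of a $C^\infty$ convex function $\rho\ge0$. Indeed, write $K$ as an intersection of supporting half-spaces $a_\nu^\top y\le b_\nu$ with $\|a_\nu\|=1$, $\nu=1,2,\dots$, and take

$$\rho(y)=\sum_\nu2^{-\nu}\omega(a_\nu^\top y-b_\nu),\qquad\omega(t)=\int_0^{\max\{t,0\}}\exp(-1/\tau)\,d\tau .$$

Let $\rho_k$ be this function for $K_k$, and put $f_k=\rho_k^2$. Then $f_k$ is convex and $\nabla^2f_k\succeq2\nabla\rho_k\nabla\rho_k^\top$.

We construct mappings $F^k$, and we *simulate* the method by answering its $k$th query according to $F^k$. The choices at stage $k$ depend on $K_1,\dots,K_k$ but not on the seed. When they are made, the $k$th simulated query is already a well-defined random variable. All norms of functions are taken on the cube.

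*Inexact oracles.* Let $F^0=0$ and $\beta_0=1$. Choose $\beta_k\in(0,\beta_{k-1}/2]$ with $\Pr(\varepsilon_k<\beta_k)\le2^{-k}\eta$. Set

$$F^k=F^{k-1}+\delta_k\nabla f_k,$$

where $\delta_k>0$ is so small that the new term has $C^k$ norm at most $\beta_k$. Then $F^k$ converges to a $C^\infty$ mapping $F$, and $\|F(z)-F^k(z)\|\le\beta_k$ on $C$. This mapping is the gradient of the convex function $\sum_k\delta_kf_k\ge0$, whose zero set is $K_\infty$. So $F$ is monotone and a) holds.

The oracle answers the $k$th query by $F^k(z^k)$ if $\varepsilon_k\ge\beta_k$, and by $F(z^k)$ otherwise. Let $G_k$ be the event that $\varepsilon_j\ge\beta_j$ for all $j\le k$ in the simulation.

*The exact oracle.* Write $x=(y,t)\in D\times[0,1]$. We take

$$F^k(y,t)=\Big(\sum_{j=1}^k\delta_j\chi_j(t)^2\nabla f_j(y),\ h_k(t)\Big).$$

Here $\chi_k\in C^\infty(\mathbb R)$ is positive on an open interval $J_k$ and zero elsewhere, and $h_k$ has a zero $t_k\in J_k$. Start with $J_0=(0,1)$, $h_0(t)=t-\frac12$ and $t_0=\frac12$.

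At stage $k$, choose $t_k\in J_{k-1}$ with $\Pr(z_n^k=t_k)=0$, so close to $t_{k-1}$ that

$$h_k:=h_{k-1}-\frac{h_{k-1}(t_k)}{\chi_{k-1}(t_k)}\,\chi_{k-1}$$

differs from $h_{k-1}$ by at most $4^{-k}$ in the $C^k$ norm. Next choose $J_k\ni t_k$ of length at most $2^{-k}$, with

$$\bar J_k\subset J_{k-1},\qquad\Pr(z_n^k\in\bar J_k)\le2^{-k}\eta.$$

Finally choose $\delta_k>0$ so small that both the $C^k$ norm of $\delta_k\chi_k^2\nabla f_k$ and the maximum of $2\delta_k\rho_k^2(\chi_k')^2$ are at most $4^{-k}$.

The limit $F$ is $C^\infty$, and its last component $h$ satisfies $h'\ge2/3$. Consider the quadratic form of the Jacobian of $F$ in a direction $(v,\alpha)$. With $p=\nabla\rho_j^\top v$, the $j$th summand contributes at least

$$2\delta_j\big(\chi_j^2p^2+2\chi_j\chi_j'\rho_j\,p\,\alpha\big)\ge-2\delta_j\rho_j^2(\chi_j')^2\alpha^2\ge-4^{-j}\alpha^2 .$$

The whole form is thus at least $(\frac23-\frac13)\alpha^2$, so $F$ is monotone.

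The intervals $J_k$ have exactly one common point $t^*$. It is the only zero of $h$, and $\chi_j(t^*)>0$ for all $j$. So $(y,t)\in S$ if and only if $t=t^*$ and $y$ minimizes $\sum_j\delta_j\chi_j(t^*)^2f_j$ over $D$. This proves a). Note that $F=F^k$ wherever $t\notin J_k$. Let $G_k$ be the event that $z_n^j\notin\bar J_j$ for all $j\le k$ in the simulation.

*The selector.* In both cases $G=\bigcap_kG_k$ has probability at least $1-\eta$, and on $G$ the simulation coincides with the true run on $F$. Using the simulated iterates, define

$$s(K_1,\dots,K_k)=\mathbb E[\pi x^k\mid G_k].$$

By dominated convergence, $s_k\to\mathbb E[\pi x^*\mid G]$, and this point lies in the compact convex set $K_\infty$. So $s$ is a selector and b) holds.

For a deterministic method, $G$ is certain and $s_k=\pi x^k$. Fejér monotonicity then gives (9), with $\zeta_k=0$ in the inexact case and $\zeta_k=\sup_{t\in J_k}|x_n^k-t|$ in the exact case. ∎

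We say that a chain *surrounds* a compact convex set $\Delta\subseteq D$ if all its members are neighborhoods of $\Delta$ relative to $D$. The next lemma adapts the locking argument of [2]. It shows that a selector has to commit itself to a point of $\Delta$ while slightly larger sets are still possible.

**Lemma 6.2.** *Let $s$ be a selector, let the finite chain $\mathcal K$ surround $\Delta\neq\emptyset$, and let $\epsilon>0$. There are a finite extension $\mathcal K'$ of $\mathcal K$ surrounding $\Delta$, and a point $c\in\Delta$, such that*

*a). $\|s(\mathcal K'')-c\|\le\epsilon$ for every finite extension $\mathcal K''$ of $\mathcal K'$ that surrounds $\Delta$;*

*b). $c=s_\infty$ for some infinite extension of $\mathcal K'$ that surrounds $\Delta$ and has $K_\infty=\Delta$.*

*Proof.* Consider only chains that surround $\Delta$. Some finite extension $\mathcal K'$ of $\mathcal K$ satisfies $\|s(\mathcal K'')-s(\mathcal K')\|\le\epsilon/2$ for all its finite extensions $\mathcal K''$. Otherwise, repeated extension would produce an infinite chain along which $s_k$ does not converge.

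Let $K$ be the last member of $\mathcal K'$. Continue $\mathcal K'$ by the sets $\{y\in K:\operatorname{dist}(y,\Delta)\le1/\nu\}$, $\nu=1,2,\dots$, and let $c$ be the limit of the selector. Then $c\in\Delta$ and $\|c-s(\mathcal K')\|\le\epsilon/2$, which gives both assertions. ∎

After each commitment, we split one vertex of a simplex into two nearby vertices. The selector can no longer move far, so the two must share the barycentric weight of the old vertex.

**Lemma 6.3.** *For every selector and every $\epsilon>0$, there is an infinite chain such that $K_\infty$ is an $m$-dimensional simplex and*

$$(s_\infty)_m\le(2^{1-m}+2\epsilon)\max_{y\in K_\infty}y_m .$$

*Proof.* We construct $j$-dimensional simplices $\Delta_j\subseteq D\cap(\mathbb R^j\times\{0\})$ for $j=0,\dots,m$. Once $\Delta_j$ is known, choose $\epsilon_j>0$ so that the barycentric coordinates of any two points of $\Delta_j$ at distance at most $\epsilon_j$ differ by at most $\epsilon$. Then apply Lemma 6.2 to the current chain, $\Delta_j$ and $\epsilon_j$. This gives a chain $\mathcal K_j$ and a point $c^j\in\Delta_j$. We maintain a vertex $v^j$ of $\Delta_j$ such that

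$$\text{the barycentric coordinate of }c^j\text{ at }v^j\text{ is at most }2^{-j}+\epsilon. \tag{10}$$

Start with the chain $(D)$, the simplex $\Delta_0=\{0\}$ and $v^0=0$. For $j<m$, put

$$\Delta_{j+1}=\operatorname{conv}\big(\Delta_j\cup\{v^j+\tau_j\mathbf 1_{j+1}\}\big),$$

where $\tau_j\in(0,1)$ is so small that $\mathcal K_j$ surrounds $\Delta_{j+1}$. Every chain surrounding $\Delta_{j+1}$ also surrounds $\Delta_j$. Part b) of Lemma 6.2 at stage $j+1$ and part a) at stage $j$ therefore give

$$\|c^{j+1}-c^j\|\le\epsilon_j .$$

Let $\lambda'$ and $\lambda''$ be the barycentric coordinates of $c^{j+1}$ at $v^j$ and $v^j+\tau_j\mathbf 1_{j+1}$. Setting the $(j+1)$st coordinate of $c^{j+1}$ to zero gives a point of $\Delta_j$ within $\epsilon_j$ of $c^j$. Its barycentric coordinate at $v^j$ is $\lambda'+\lambda''$. By (10),

$$\lambda'+\lambda''\le2^{-j}+2\epsilon. \tag{11}$$

Let $v^{j+1}$ be whichever of the two vertices has the smaller coordinate. Then (10) holds for $j+1$.

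In the last step, $j=m-1$, we have $c_m^m=\lambda''\tau_{m-1}$ and $\max_{y\in\Delta_m}y_m=\tau_{m-1}$. By (11), the infinite chain supplied by Lemma 6.2 b) for $\Delta_m$ has the required property. ∎

We are now in a position to prove the second main result.

**Theorem 6.4.** *Let $n\ge2$, and consider any truly globally convergent method on $[0,1]^n$, possibly randomized. For every $\epsilon>0$ there are a $C^\infty$ monotone problem with strictly complementary solutions, and an oracle for it, such that*

$$\mathbb E[x_m^*]\le(2^{1-m}+\epsilon)\max_{y\in S}y_m\qquad\text{and}\qquad\max_{y\in S}y_m>0. \tag{12}$$

*Hence the best margin that can be guaranteed, surely or in expectation, is exactly $2^{1-n}$ for inexact oracles. For the exact oracle it lies in $[2^{1-n},2^{2-n}]$.*

*Proof.* Apply Lemma 6.1 with $\eta=\epsilon/3$, where we may assume $\epsilon<1$. Then apply Lemma 6.3 with $\epsilon/3$. The simplex $K_\infty$ has interior points, so $S$ meets the interior of $C$, and such solutions are strictly complementary. Put $H=\max_{y\in S}y_m>0$. Since $0\le x_m^*\le H$ almost surely,

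$$\mathbb E[x_m^*]\le(s_\infty)_m+\eta H\le(2^{1-m}+\epsilon)H .$$

The margin of $x^*$ is at most $x_m^*/H$, which gives the upper bounds. The lower bound follows from Theorem 4.3, with positive tolerances in the inexact case. ∎

**Corollary 6.5.** *Let $n2^{3-n}<\gamma\le1$. With either kind of oracle, no truly globally convergent method on $[0,1]^n$ has, for every $C^\infty$ monotone $F$, almost surely infinitely many iterates in $\mathcal N(\gamma)$.*

*Proof.* By Lemma 2.4, its limit would satisfy $x^*\ge\frac{\gamma}{2n}y$ for all $y\in S$. Since $\gamma/(2n)>2^{2-n}$, this contradicts (12). ∎

The methods of [7, 13] owe their convergence to Fejér monotonicity. Our last result shows that, for deterministic methods, this property rules out any guarantee on the margin, even if the method chooses its own starting point.

**Theorem 6.6.** *Let $n\ge2$ for inexact oracles, or $n\ge3$ for the exact oracle. For every deterministic, Fejér monotone, truly globally convergent method on $[0,1]^n$, there are a $C^\infty$ monotone problem with strictly complementary solutions, and an oracle for it, such that the limit has margin zero and is not strictly complementary.*

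*Proof.* Let $s$ be the selector of Lemma 6.1. Since $F=0$ on $S$, it suffices to find a chain for which $s_\infty\in\partial D$ and $K_\infty$ meets the interior of $D$. Let $c^0$ be the limit along the constant chain $D,D,\dots$. If $c^0\in\partial D$, we are done.

Otherwise, since $m\ge2$, there is a unit vector $a>0$ that is not parallel to $\mathbf 1-c^0$. Let $\Pi$ be the orthogonal projection onto $a^\perp$. Fix $\theta\in(0,\frac14]$ so small that the closed cone

$$\Gamma=\{y:\|\Pi(y-c^0)\|\le2\theta\,a^\top(y-c^0)\}$$

does not contain $\mathbf 1$.

Put $H_0=D$. Suppose that $c^j\in\operatorname{int}D$ is the limit along a chain that is eventually equal to $H_j$, and let $r_j=\operatorname{dist}(c^j,\partial D)$. Cut this chain in its constant part, at an index $k_j$ beyond all earlier cuts, where

$$\|s_{k_j}-c^j\|+\zeta_{k_j}\le\theta^2r_j .$$

Continue it by repeating the set

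$$H_{j+1}=\{y\in D:a^\top y\ge a^\top c^j+\theta r_j\}\subseteq H_j,$$

and let $c^{j+1}\in H_{j+1}$ be the new limit. By (9),

$$\|c^{j+1}-y\|\le\|c^j-y\|+\theta^2r_j,\quad\forall y\in H_{j+1}. \tag{13}$$

First take $y=c^j+\theta r_ja$. This gives $\|c^{j+1}-c^j\|\le(2\theta+\theta^2)r_j<r_j$, so $c^{j+1}\in\operatorname{int}D$ and the construction can continue.

Next write $\Pi(c^{j+1}-c^j)=\ell b$, with $\ell\ge0$ and a unit vector $b\perp a$. Take $y=c^j+\theta r_ja-\frac12r_jb\in H_{j+1}$ in (13). Then

$$\ell+\tfrac12r_j=b^\top(c^{j+1}-y)\le r_j\sqrt{\tfrac14+\theta^2}+\theta^2r_j\le\tfrac12r_j+2\theta^2r_j .$$

Since $a^\top(c^{j+1}-c^j)\ge\theta r_j$, it follows that $\ell\le2\theta\,a^\top(c^{j+1}-c^j)$. Summing these inequalities shows that all $c^j$ lie in $\Gamma$ and that $\sum_jr_j<\infty$.

The finite pieces fit together into an infinite chain. Along it, $s_\infty=\lim_jc^j\in\Gamma\cap\partial D$ and

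$$K_\infty=\{y\in D:a^\top y\ge a^\top s_\infty\}.$$

As $s_\infty\ne\mathbf 1$, we have $a^\top s_\infty<a^\top\mathbf 1$. So $K_\infty$ meets the interior of $D$. ∎

## 7. Conclusions

For monotone problems on $[0,1]^n$, requiring the whole sequence of iterates to converge lowers the guaranteed margin from at least $1/(2n)$ to an exponentially small value. This value is $2^{1-n}$ when $F$ is evaluated to arbitrary positive tolerances. Exact derivatives and randomization improve it by at most a factor of two, and we have not determined whether that factor can be gained. The hard instances are $C^\infty$ mappings whose solution sets are very thin simplices. The upper bounds thus concern the relative size of the slacks, and they do not apply to smaller classes such as affine or analytic mappings.
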